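# Limits to scalability for three-dimensional contact problems on non-matching grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two elastic cubes in frictionless contact, discretized by trilinear elements on uniform grids with a fixed rational ratio of mesh sizes. If the grids are not nested and non-penetration is imposed at every point of the interface, we show that arbitrary systems of linear inequalities are encoded in the faces of the feasible cone. As a result, even for identical materials, it is P-hard to compute the discrete solution with relative error $1/2$. Without any complexity assumption, a domain decomposition method whose coarse problem returns $b$ bits per iteration needs at least $c\min\{1/H,1/(bh)\}$ iterations to reach a fixed relative error for worst-case loads. Both lower bounds also hold for biorthogonal mortar conditions with the nonmortar side on the finer grid. For this, the mesh ratio must be an integer larger than one or be at least four, the initial gap is arbitrary, and the stiffness of the finer body is allowed to grow with $1/h$. In contrast, polylogarithmically many linear solves suffice if the nonmortar side is on the softer body or, for the same mesh ratios, on the coarser grid.

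*MSC:* 65N55, 65N30, 74M15, 68Q17

*Keywords:* Contact problems; Non-matching grids; Mortar finite elements; Scalability; P-completeness

## 1. Introduction

Domain decomposition methods solve linear elliptic problems in a number of iterations that hardly depends on the size of the problem. For FETI–DP [2] with suitable primal constraints, this number grows only logarithmically with $H/h$, the ratio of the subdomain diameter to the mesh size; see [3]. Much effort has gone into obtaining similar results for bodies in contact. Schöberl [4] combined preconditioning with approximate projections. Dostál and Schöberl [5] bounded the convergence rate of an active set algorithm for bound constraints, and this led to the theory collected in [6]. Recent work includes preconditioners for active set methods [7] and for the linear systems of interior point methods [8].

The bodies are usually meshed independently, and the non-penetration condition can then be discretized in several ways. One can require it at every point of the interface. This gives the conforming Galerkin method, and it is the linearized counterpart of intersection-free simulation [9]. One can also relax it to mortar conditions [10,11], which requires the choice of a nonmortar side.

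Dostál, Horák and Stefanica [1] proposed a FETI–DP algorithm with normalized biorthogonal mortar conditions for a plane model problem. They reported that some penetration can occur, and that the algorithm is slower when the nonmortar side carries the finer grid. Brzobohatý, Vlach and Dostál [12] asked which implementations of the condition preserve scalability, and studied the singular values of the constraint matrices.

These works give sufficient conditions for particular algorithms to be fast. The negative results known to us also concern particular algorithms, such as multigrid [13] and the primal-dual active set method [14]. They leave open whether a discretization that defeats the existing solvers just needs a better preconditioner or coarse space.

In this paper, we show that in three dimensions the discrete non-penetration condition can itself be the obstruction. We work with two cubes and uniform grids whose mesh sizes have a fixed rational ratio. For the pointwise condition and identical materials, we obtain a complete classification. If the grids are nested, the problem can be solved in polylogarithmic parallel time. For every other ratio, the feasible cone contains a copy of every system of linear inequalities once the grids are fine enough (Theorem 1). No algorithm then runs in polylogarithmic parallel time unless P = NC, even if it solves linear systems exactly. With polynomially bounded data and an inverse polynomial tolerance, the same holds unless PSPACE = EXP (Theorem 2). We also prove an unconditional lower bound for domain decomposition methods with arbitrary nonlinear subdomain and coarse solvers (Theorem 3). For coarse problems of the usual size, it excludes every iteration bound that is polylogarithmic in $H/h$.

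For mortar conditions, the decisive choice is that of the nonmortar side. Let the mesh ratio be an integer larger than one, or at least four. If the nonmortar side has the coarser grid, the problem is solved by polylogarithmically many linear solves, uniformly in the ratio of the stiffnesses (Theorem 4). If it has the finer grid, and its stiffness and the initial gap are unrestricted, both lower bounds apply. All lower bounds concern the discrete problem with worst-case data that vary on the scale of the grid.

Universality theorems of this kind are known for transportation polytopes [15] and for the local marginal polytope [16], and they are the model for our approach. The reduction of a linear system to a planar system of additions is standard in that literature. Hardness of linear programming goes back to [17], and our statement for polynomial data rests on a theorem of Feige and Kilian [18]; see [19] for a related use of proof systems. The counting argument for Theorem 3 follows a pattern from distributed computing [20]. The new step is to find such systems inside the contact conditions of two uniform grids.

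We do not use the spectral estimate of [1]. Its upper bound $C(H/h)^2$ cannot be uniform in the number of subdomains, because a constant contact multiplier has a Rayleigh quotient of order at least $1/h$.

Sections 2 and 3 describe the model problem and its discretizations. Section 4 embeds linear systems in the contact interface, and Section 5 derives the lower bounds. Section 6 treats the scalable cases, and Section 7 compares the discretizations.

## 2. Model problem

Let $\Omega^1=(0,1)^2\times(-1,0)$ and $\Omega^2=(0,1)^2\times(0,1)$. Their common face $\Gamma$, identified with $[0,1]^2$, is the potential contact interface. Let $V$ be the space of pairs $v=(v^1,v^2)$ with $v^i\in H^1(\Omega^i)^3$ that vanish on the faces $x_3=\pm1$. We set

$$a(u,v)=\sum_{i=1}^2\rho_i\int_{\Omega^i}\mathbb C\,\varepsilon(u^i):\varepsilon(v^i),\qquad \|v\|^2=a(v,v).$$

Here $\mathbb C$ is a fixed positive definite isotropic elasticity tensor with rational coefficients, and the stiffnesses are normalized by $\min\{\rho_1,\rho_2\}=1$. By Korn's inequality,

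$$\|v\|^2\approx\rho_1|v^1|^2_{H^1(\Omega^1)}+\rho_2|v^2|^2_{H^1(\Omega^2)}.\tag{1}$$

The opening of the interface is $[v]=v^2_3-v^1_3$ on $\Gamma$. For a load $\ell$ and an initial gap $g\ge0$, the contact problem is to minimize

$$J(v)=\tfrac12a(v,v)-\ell(v)$$

over $v\in V$, subject to $[v]+g\ge0$ on $\Gamma$.

## 3. Discretizations of the non-penetration condition

Fix coprime integers $1\le p\le q$. We divide $\Omega^1$ into cubes of side $1/(pn)$ and $\Omega^2$ into cubes of side $1/(qn)$, and put $h=1/n$. We call these the coarse and the fine grid. They are nested on $\Gamma$ exactly when $p=1$. Let $V_h\subset V$ be the space of trilinear finite elements.

Throughout, $c$ and $C$ are positive constants that depend only on $p$, $q$ and $\mathbb C$. We use the standard inverse estimate

$$\max|v|\le Cn^{1/2}\|v\|,\qquad v\in V_h.\tag{2}$$

Conversely, a finite element function whose nodal values are bounded by one and vanish off $\Gamma$ has $H^1$ seminorm at most $Cn^{1/2}$.

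For the pointwise condition we take $g=0$. The discrete problem is

$$\min J(v)\quad\text{subject to}\quad v\in\mathcal K_h=\{v\in V_h:\ [v]\ge0\text{ on }\Gamma\}.\tag{3}$$

The function $[v]$ is bilinear on each rectangle of the overlay of the two surface grids. Thus (3) has one inequality for each node of the overlay.

For the mortar conditions, one of the two surface grids is chosen as the nonmortar side. Let $\varphi_k$ be its nodal basis and $\psi_k$ the biorthogonal basis of [11]. On an interval with nodal functions $\varphi$ and $\varphi'$, the function dual to $\varphi$ is $2\varphi-\varphi'$, and the $\psi_k$ are tensor products of such functions. The normalized constraint matrix is defined by

$$(Bv)_k=\int_\Gamma\psi_k[v]\Big/\int_\Gamma\varphi_k .$$

Given a vector $g\ge0$ of nodal gaps, the discrete problem is

$$\min J(v)\quad\text{subject to}\quad v\in V_h,\quad Bv+g\ge0.\tag{4}$$

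If $[v]$ belongs to the trace space of the nonmortar side, then $Bv$ is its vector of nodal values. For $p=1$, problem (3) is therefore problem (4) with $g=0$ and the nonmortar side on the fine grid.

Some of the results for (4) require that

$$p=1<q\qquad\text{or}\qquad q\ge4p.\tag{5}$$

The lower bounds concern the following two cases.

- **Case E.** Problem (3) with $p\ge2$ and $\rho_1=\rho_2=1$.
- **Case M.** Problem (4) under assumption (5), with the nonmortar side on the fine grid, $\rho_1=1$ and $\rho_2=\theta\ge1$.

We write $u$ for the discrete solution. If $u$ minimizes $J$ over a closed convex cone $\mathcal K$, then

$$\|u\|^2=\ell(u),\qquad \ell(v)\le\|u\|\,\|v\|\quad\text{for all }v\in\mathcal K.\tag{6}$$

## 4. Linear systems on the contact interface

We first describe linear systems in a planar form. Fix $\kappa>0$. A *board* of side $m$ is an $m\times m$ array of *blank*, *copy* and *sum* cells, whose outermost cells are blank. The left, upper and lower neighbours of a sum cell must be copy cells. Each sum cell marks either its upper or its lower neighbour.

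An *assignment* gives a number $x_c\ge0$ to each copy cell $c$. It has two kinds of residuals:

- $x_c-x_{c'}$, for each pair of copy cells with a common side;
- $x_l-x_b-\kappa x_a$, for each sum cell, where $l$ is the left neighbour, $a$ is the marked neighbour and $b$ is the neighbour opposite to $a$.

The *defect* $D(x)$ is the sum of the absolute values of the residuals. An assignment is *exact* if $D(x)=0$ and $x_b\ge x_a$ at every sum cell.

The *size* $s$ of an integer matrix $A$ is the number of its rows and columns plus $\sum|A_{ij}|$.

**Lemma 1.** *Let $A$ have size $s$ and $r$ columns. One can construct, in space $O(\log s)$, a board of side at most $Cs$ with copy cells $c_1,\dots,c_r$ such that:*

*(a) every $x\ge0$ with $Ax=0$ extends to an exact assignment with $x_{c_j}=x_j$ and with all values at most $Cs\|x\|_\infty$;*

*(b) every assignment satisfies $\|A(x_{c_1},\dots,x_{c_r})^T\|_\infty\le Cs\,D(x)$.*

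*Here $C$ depends only on $\kappa$.*

The next lemma transfers a board to the interface. Given a finite set $Z\subset\Gamma$ and a point $P_c\in\Gamma$ for each copy cell, we write

$$x_c(v)=[v](P_c),\qquad \pi(v)=\sum_{P\in Z}[v](P).$$

In Case E we put $\mathcal K=\mathcal K_h$. In Case M we let $\mathcal K$ be the cone of all $v\in V_h$ with $[v]\ge0$ on $Z$ and at the points $P_c$.

**Lemma 2.** *In each of Cases E and M there are constants $\kappa>0$ and $c_0\in\mathbb N$ with the following property. For every board of side $m\le n/c_0$, there are a set $Z$ of at most $Cn^2$ points and points $P_c$ such that:*

*(a) for every exact assignment $x$ there is $v\in\mathcal K$ with $x(v)=x$, $\pi(v)=0$ and $\|v\|\le Cn^{1/2}\|x\|_\infty$;*

*(b) every $v\in\mathcal K$ satisfies*

$$D(x(v))\le C\pi(v)+\eta\|v\|,$$

*where $\eta=0$ in Case E and $\eta=Cn^2\theta^{-1/2}$ in Case M;*

*(c) for the copy cell $c=(i,j)$, the point $P_c$ and a point $P_c'\in Z$ lie within distance $Ch$ of $c_0h(i,j)$ and depend only on $(i,j)$.*

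*The part of $Z$ near a cell is given by a fixed rule from this cell and its neighbours. In Case M, all these points are nonmortar nodes at which $Bv$ equals $[v]$ for every $v\in V_h$.*

From now on, $\kappa$ is the constant of Lemma 2. The two lemmas, which are proved below, give the following result.

**Theorem 1.** *Let $p\ge2$, let $A$ be an integer matrix of size $s$ with $r$ columns, and let $n\ge Cs$. There are a face $\mathcal F$ of the cone $\mathcal K_h$ and points $P_1,\dots,P_r\in\Gamma$ such that*

$$\{([v](P_1),\dots,[v](P_r)):\ v\in\mathcal F\}=\{x\in\mathbb R^r:\ x\ge0,\ Ax=0\}.$$

**Proof.** Apply Lemma 2 to the board of Lemma 1, and put $P_j=P_{c_j}$. Since $\pi\ge0$ on $\mathcal K_h$, the set $\mathcal F=\{v\in\mathcal K_h:\pi(v)=0\}$ is a face. Parts (a) of the two lemmas give one inclusion, and parts (b) give the other. $\square$

**Proof of Lemma 1.** Consider a fixed system of relations $z=y+\kappa x$ whose incidence graph is planar, with some terminal variables on the outer face. It can be drawn in a box of bounded size. Each relation becomes a sum cell, and each variable becomes a connected set of copy cells that shares no side with the set of another variable. The mark makes both cyclic orders of $x,y,z$ available.

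The addition $x_1+x_2=x_3$ is represented by the planar system

$$y_1=y_0+\kappa x_1,\qquad y_2=y_1+\kappa x_2,\qquad y_2=y_0+\kappa x_3.$$

The error $|x_1+x_2-x_3|$ is at most $C$ times the defect in the box. If the addition holds with nonnegative values, the choice $y_0=x_3$ gives an exact assignment.

A crossing of two variables is represented by the three additions

$$x+y=z,\qquad x+y'=z,\qquad x'+y=z.$$

This system is planar, with terminals in the cyclic order $x,y',x',y$. The errors $|x-x'|$ and $|y-y'|$ are at most $C$ times the defect in the box, and all values $x=x'\ge0$, $y=y'\ge0$ extend to exact assignments.

Next we write $Ax=0$ as $O(s)$ additions in $O(s)$ nonnegative variables. Introduce a variable $o$ with $o+o=o$. For each row, start from $o$ and add the terms with positive coefficients one at a time, repeating $x_j$ as often as its coefficient requires. Call the result $t^+$. Form $t^-$ from the negative coefficients in the same way, and require $t^-+o=t^+$.

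Give each variable a vertical strip of copy cells, and choose $c_j$ on the strip of $x_j$. Place the addition boxes in a column on the right. Join each box to its three variables by horizontal strips, and insert a crossing box wherever two strips cross. This board has side $O(s)$, and each of its cells is determined by counting.

Part (a) follows, since the partial sums are at most $s\|x\|_\infty$. For (b), the errors along a strip add up to at most $CD(x)$. Hence each addition holds with error at most $CD(x)$, and each row of $A$ involves $O(s)$ additions. $\square$

**Proof of Lemma 2 in Case E.** The lines common to both grids divide $\Gamma$ into $n^2$ squares, which we call *macrocells*.

*Step 1: the space of openings.* In one variable, the continuous piecewise linear functions on the overlay form a direct sum $S=S_0\oplus S_1\oplus S_2$. Here $S_0$ consists of the functions that are linear between common nodes. The spaces $S_1$ and $S_2$ consist of the coarse and the fine grid functions that vanish at the common nodes. The projections onto the summands are local and bounded in the maximum norm.

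Let $\delta_t$ denote the jump of the derivative at $t$. Call a node *coarse* or *fine* if it belongs to that grid only. The functionals $\delta_t$ at the coarse nodes vanish on $S_0\oplus S_2$ and are coordinates on $S_1$. The analogous statement holds for the fine nodes.

The space $W=\{[v]:v\in V_h\}$ is the sum of all products $S_i\otimes S_j$ except $S_1\otimes S_2$ and $S_2\otimes S_1$. Hence $w\in S\otimes S$ belongs to $W$ if and only if

$$(\delta_s\otimes\delta_t)w=(\delta_t\otimes\delta_s)w=0\qquad\text{for all coarse }s\text{ and fine }t.\tag{7}$$

Each of these conditions involves one macrocell only. Splitting $w$ into its components and extending by zero nodal values shows that every $w\in W$ equals $[v]$ for some $v$ with

$$\|v\|\le Cn^{1/2}\max|w|.\tag{8}$$

*Step 2: functions supported on a cross.* Scale a macrocell to $[0,1]^2$, with coordinates $(x,y)$, and let $\xi=1/p$. Since $q>p\ge2$, the two overlay nodes $\xi_\pm=\xi\pm d_\pm$ next to $\xi$ are fine nodes, and $0<\xi_-<\xi_+<1$. Let $\chi$ be the overlay hat function at $\xi$, and put $\Lambda=1/d_-+1/d_+$. Then $\delta_\xi\chi=-\Lambda$ and $\delta_{\xi_\pm}\chi=1/d_\pm$.

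We claim that the solutions of (7) that vanish at all overlay nodes off the lines $x=\xi$ and $y=\xi$ are exactly the functions

$$\langle\alpha,\beta\rangle=\alpha\otimes\chi+\chi\otimes\beta+\frac k\Lambda\,\chi\otimes\chi,\tag{9}$$

where $\alpha$ and $\beta$ are continuous, linear on $[0,\xi]$ and on $[\xi,1]$, and satisfy $\delta_\xi\alpha=\delta_\xi\beta=k$.

Indeed, such a solution can be written as $w=\tilde\alpha\otimes\chi+\chi\otimes\tilde\beta$ with overlay functions $\tilde\alpha,\tilde\beta$. Put

$$\alpha=\tilde\alpha-\Lambda^{-1}(\delta_\xi\tilde\beta)\chi,\qquad \beta=\tilde\beta-\Lambda^{-1}(\delta_\xi\tilde\alpha)\chi.$$

For fine $t$ we have $0=(\delta_t\otimes\delta_\xi)w=-\Lambda\,\delta_t\alpha$. For coarse $s\ne\xi$ we have $0=(\delta_s\otimes\delta_{\xi_+})w=\delta_s\alpha/d_+$. The same holds for $\beta$. This gives (9) with $k=\delta_\xi\tilde\alpha+\delta_\xi\tilde\beta$.

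For the converse, introduce the profiles

$$\alpha_0=(\xi-x)_+,\qquad\alpha_1=(x-\xi)_+,\qquad\alpha_*=\frac1\Lambda\Big(\frac{\alpha_0}{d_-}+\frac{\alpha_1}{d_+}-1\Big).$$

The function $\hat\chi=\chi+\Lambda\alpha_1$ belongs to the fine grid. Up to tensor products with a linear factor, (9) equals $(k/\Lambda)(\hat\chi\otimes\hat\chi-\Lambda^2\alpha_1\otimes\alpha_1)$. It therefore satisfies (7), and the claim is proved.

On the two lines, the nodal values of (9) are those of $\alpha$ and $\beta$. The exception is the node $(\xi,\xi)$, where the value is $\alpha(\xi)+\beta(\xi)+k/\Lambda$. The trace on each side of the macrocell is a multiple of $\chi$, and we call the factor the *port value* of that side. The four port values are $\alpha(0),\alpha(1),\beta(0),\beta(1)$.

*Step 3: four types of macrocells.* Each of the three profiles has $k=1$. The profile $\alpha_*$ vanishes at $\xi_\pm$, equals $-1/\Lambda$ at $\xi$, and is positive at all other nodes. We put

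$$\tau=\alpha_*(0)\in(0,\xi),\qquad \kappa=\xi/\tau-1>0.$$

Define four types of macrocells by the following generators.

| Type | Generators | Conditions implied by their common zeros |
|---|---|---|
| 1 | $\langle\alpha_*,\alpha_1\rangle$ | $\alpha(\xi_\pm)=0$, $\ \beta(0)=\beta(\xi_-)=0$ |
| 2 | $\langle\alpha_1,\alpha_*\rangle$ | $\alpha(0)=\alpha(\xi_-)=0$, $\ \beta(\xi_\pm)=0$ |
| 3 | $\langle\alpha_0,\alpha_0\rangle$ | $\alpha(\xi_+)=\alpha(1)=0$, $\ \beta(\xi_+)=\beta(1)=0$ |
| 4 | $\langle\alpha_0,\alpha_0\rangle$, $\ \langle\alpha_0,\alpha_*\rangle$ | $\alpha(\xi_+)=\alpha(1)=0$, $\ \beta(\xi_+)=0$ |

All generators are nonnegative. For a macrocell of one of these types, we put into $Z$ all of its overlay nodes at which its generators vanish.

A solution of (7) that vanishes at these nodes has the form (9) and satisfies the conditions in the last column. A profile is determined by $k$ and two zeros. In type 4, the profile $\beta-k\alpha_0$ is linear and vanishes at $\xi_+$, so it is a multiple of $\alpha_*-\alpha_0$. In all four types, the solution therefore lies in the span of the generators. Since the local space has fixed dimension, every $w\in W$ satisfies, on such a macrocell $Q$,

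$$\operatorname{dist}_{L^\infty(Q)}(w,\text{span of the generators})\le C\sum_{P\in Z\cap Q}|w(P)|.\tag{10}$$

*Step 4: the cells of the board.* Take $c_0=6$. Each cell of the board consists of $6\times6$ macrocells, grouped into $2\times2$ blocks. In each macrocell, the origin of the local coordinates is the outer corner of its block. Adjacent macrocells thus have mirrored coordinates. This is permitted because both grids are symmetric under these reflections.

Copy cells and sum cells receive the patterns

$$
\begin{matrix}
\cdot&\cdot&2&2&\cdot&\cdot\\
\cdot&\cdot&2&2&\cdot&\cdot\\
1&1&3&3&1&1\\
1&1&3&3&1&1\\
\cdot&\cdot&2&2&\cdot&\cdot\\
\cdot&\cdot&2&2&\cdot&\cdot
\end{matrix}
\qquad\text{and}\qquad
\begin{matrix}
\cdot&\cdot&2&\cdot&\cdot&\cdot\\
\cdot&\cdot&2&\cdot&\cdot&\cdot\\
1&1&4&\cdot&\cdot&\cdot\\
\cdot&\cdot&2&\cdot&\cdot&\cdot\\
\cdot&\cdot&2&\cdot&\cdot&\cdot\\
\cdot&\cdot&2&\cdot&\cdot&\cdot
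\end{matrix}
$$

respectively. The second pattern is used when the lower neighbour is marked, and it is turned upside down otherwise. The macrocells shown as dots are called *free*, as are those in blank cells and outside the board.

Suppose that $w$ is continuous and lies in the span of the generators on each non-free macrocell. In a block of type 1 or 2, continuity forces the four coefficients to agree. The port values at the four outer ends of the profiles $\alpha_*$ therefore agree. A macrocell of type 3 has equal port values on its two outer sides. Consequently, the eight port values on the boundary of a copy cell are equal. We take $P_c$ to be the node of one fixed port among them, and $P'_c$ to be a vertex of the corresponding non-free macrocell.

In a sum cell, let $k_1,k_2$ be the coefficients of the two generators of type 4. Its left port value is $(k_1+k_2)\xi$, and its upper port value is $k_1\xi+k_2\tau$. The macrocell below it has coefficient $k_2$ and lower port value $k_2\tau$. The remaining pairs of macrocells carry these three values unchanged to the boundary of the cell. Hence

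$$x_l=(k_1+k_2)\xi,\qquad x_b=k_1\xi+k_2\tau,\qquad x_a=k_2\tau,\tag{11}$$

and so $x_l=x_b+\kappa x_a$.

For a general $v\in\mathcal K_h$, estimate (10) shows that each of these relations holds with an error bounded by $C$ times the nearby terms of $\pi(v)$. Summation proves (b).

*Step 5: realization of an exact assignment.* On a copy cell, choose the nonnegative coefficients for which the boundary ports have the value $x_c$. On a sum cell, solve (11) by $k_2=x_a/\tau\ge0$ and $k_1=(x_b-x_a)/\xi\ge0$. This defines a continuous function $w\ge0$ on the non-free macrocells. Set $w=0$ on all sides of macrocells on which it is not yet defined.

Extend $w$ into each free macrocell by linear blending of its four traces. The extension is a sum of tensor products with a linear factor, so it satisfies (7). Now add $C\|x\|_\infty\,\zeta\otimes\zeta$, where $\zeta$ is a fixed coarse grid function that vanishes at $0$ and $1$ and is positive in between. For large $C$, all nodal values become nonnegative. Thus $w\in W$, $w\ge0$, $w=0$ on $Z$, and $\max w\le C\|x\|_\infty$. Part (a) follows from (8). $\square$

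**Proof of Lemma 2 in Case M.** We begin in one variable. Call a fine grid node *regular* if its normalized mortar functional acts on coarse grid functions as evaluation at that node. If $p=1$, every node is regular. If $q\ge4p$, every coarse interval contains three consecutive fine intervals, and the two nodes between them are regular.

In either case, we can choose in the $j$th coarse interval an interior regular node $d_j$ and a second regular node $e_j$. We make both choices $2p$-periodic in $j$, and choose the $d_j$ symmetrically about the nodes common to both grids.

For a coarse grid function $z$ with nodal values $z_j$, write $z(d_j)=(1-t_j)z_j+t_jz_{j+1}$, where $0<t_j<1$. Define

$$\omega_0=1,\qquad\omega_{j+1}=-\frac{t_j}{1-t_j}\,\omega_j.$$

By symmetry, $t_{2p-1-j}=1-t_j$, so $\omega_j$ has period $2p$. Moreover, $z(d_j)$ is a nonzero multiple of $\omega_jz_j-\omega_{j+1}z_{j+1}$. With $U_I=\omega_{2I}z_{2I}$, it follows that

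$$z(e_{2I})=\mu_IU_I+\mu_I'\,z(d_{2I}),\qquad z(d_{2I+1})=\nu_I(U_I-U_{I+1})+\nu_I'\,z(d_{2I}).\tag{12}$$

The coefficients have period $p$, and $\mu_I\nu_I\ne0$.

On $\Gamma$, let $z=-v^1_3$ and $U_{IJ}=\omega_{2I}\omega_{2J}z_{2I,2J}$. We regard $U$ as a function on a square lattice. Consider the points whose two coordinates are among the nodes $d_j$ and $e_{2I}$. Call such a point *idle* if at least one coordinate is some $d_{2I}$.

Take tensor products in (12). Up to a combination of values at nearby idle points, the value of $z$ at a point that is not idle is a nonzero multiple of one of the following:

- the value of $U$ at a lattice vertex;
- the difference of $U$ along a lattice edge;
- the mixed difference of $U$ on a lattice square.

We identify these points with the corresponding vertices, edges and squares. Any lattice function $U$ is obtained, with $z=0$ at all idle points, by setting

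$$z_{jk}=U_{\lfloor j/2\rfloor,\lfloor k/2\rfloor}/(\omega_j\omega_k).\tag{13}$$

Take $\kappa=1$ and $c_0=8$, and associate the cell $(i,j)$ with the vertex $(4pi,4pj)$. For a copy cell, this vertex is $P_c$, and its multiple of $U$ is $\mu_0^2$. The set $Z$ consists of all idle points, the edges of the straight path between any two adjacent copy cells, and the following items for each sum cell, whose vertex we denote by $X$:

- the edges of the straight path from $X$ to the left neighbour;
- the edges of the straight path from $X+(0,1)$ to the upper neighbour;
- the edges of the path from $X+(1,0)$ through $X+(1,-1)$ and $X+(0,-1)$, and then straight down to the lower neighbour;
- the vertex $X+(1,1)$, and the square with opposite corners $X$ and $X+(1,1)$.

We take $P_c'$ to be an idle point next to $P_c$.

If $z=0$ on $Z$, then $U$ is constant on each path, and $U_X=U_{X+(0,1)}+U_{X+(1,0)}$. These are the relations of the board. Given an exact assignment, let $U=x_c/\mu_0^2$ at $P_c$ and on the paths ending there, and let $U=0$ elsewhere. Define $z$ by (13), extend $v^1_3=-z$ by zero nodal values, and let all other components vanish. This proves (a).

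For general $v\in\mathcal K$, each residual of $x(v)$ is a bounded combination of nearby values of $z$ on $Z$ and nearby nodal values of $v^2_3$. On $Z$ we have $|z|\le[v]+|v^2_3|$. By the trace inequality and (1), the sum of $|v_3^2|$ over all fine nodes of $\Gamma$ is at most

$$Cn^2\|v^2\|_{L^2(\Gamma)}\le Cn^2\theta^{-1/2}\|v\|.$$

This proves (b). $\square$

## 5. Lower bounds

The loads in this section are combinations of at most $Cn^2$ functionals $[v](P)$, with coefficients bounded by some $M\ge1$. In Case M, we use the gap

$$g_k=0\ \text{ at the points of }Z\text{ and the points }P_c,\qquad g_k=CMn^3\ \text{ at all other nodes}.\tag{14}$$

By (2) and (6), the minimizer of $J$ over $\mathcal K$ satisfies $\|u\|\le CMn^{5/2}$, and therefore $\|Bu\|_\infty\le CMn^3$. For a large constant in (14), it is feasible for (4). Since the feasible set of (4) is contained in $\mathcal K$, it solves (4). Thus (6) applies in both cases.

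We first consider parallel time. The input consists of the nodal loads, the gaps and the stiffnesses, given as rational numbers. As usual, NC refers to logspace-uniform Boolean circuits of polynomial size and polylogarithmic depth. A P-hard problem is not in NC unless P = NC; see [21].

Arithmetic, sorting and the exact solution of linear systems are in NC. So is any method that performs polylogarithmically many rounds of these operations on numbers of polynomial length. The following theorem therefore applies to projection, active set, Newton and interior point methods, even if all their linear systems are solved exactly.

**Theorem 2.** *In each of Cases E and M, the following statements hold.*

*(i) It is P-hard to compute $\tilde u\in V_h$ with $\|\tilde u-u\|\le\frac12\|u\|$. In Case E, it is P-complete to decide whether $u=0$.*

*(ii) There is a constant $\gamma$ with the following property. Consider only data, including $\theta$ and $g$ in Case M, whose numerators and denominators are at most $n^\gamma$ in absolute value. If some $\tilde u$ with $\|\tilde u-u\|\le n^{-\gamma}$ can be computed in NC for all such data, then PSPACE = EXP.*

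**Proof.** *Step 1: the reduction.* Let $A$ be an integer matrix of size $s$, and let $R\ge1$ be an integer. Suppose that one of the following alternatives holds:

- (Y) there is $x\ge0$ with $Ax=0$, $x_1=1$ and $\|x\|_\infty\le R$;
- (N) every $x\ge0$ satisfies $x_1\le R\|Ax\|_\infty$.

Apply Lemmas 1 and 2 with $n=Cs$, and take the load

$$\ell(v)=x_{c_1}(v)-M\pi(v),\qquad M=CsR.$$

Under (Y), there is $v\in\mathcal K$ with $\ell(v)=1$ and $\|v\|\le Cs^2R$. By (6), $\|u\|\ge\delta$, where $\delta=c/(s^2R)$.

Under (N), parts (b) of the lemmas give, for a sufficiently large constant in $M$,

$$\|u\|^2=\ell(u)\le CsR\big(\pi(u)+\eta\|u\|\big)-M\pi(u)\le CsR\,\eta\|u\|.$$

Thus $u=0$ in Case E. In Case M, we choose $\theta=Cs^{10}R^4$ and obtain $\|u\|\le\delta/8$.

Let $\tilde u$ have relative error at most $1/2$, or absolute error at most $\delta/4$. Then (Y) holds if and only if $\|\tilde u\|\ge\delta/2$. This test is in NC.

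*Step 2: proof of (i).* Evaluating a monotone Boolean circuit is P-complete [21]. We use its usual linear relaxation, with nonnegative variables $t=x_1$ and $y_i$, one for each input and gate. The constraints are

- $y_i\ge t$ for a true input;
- $y_i\ge y_j$ and $y_i\ge y_k$ for an OR gate with arguments $j,k$;
- $y_i\ge y_j+y_k-t$ for an AND gate with arguments $j,k$;
- $y_i\le0$ for the output.

Slack variables turn this system into $Ax=0$, $x\ge0$. Put $R=2^{s+1}$. If the output is false, the truth values and $t=1$ give (Y). If it is true, induction shows that every true gate of depth $d$ satisfies $t-y_i\le(2^{d+1}-1)\|Ax\|_\infty$, and (N) follows.

This proves hardness. In Case E, $u=0$ if and only if $\ell\le0$ on $\mathcal K_h$. This is a linear programming problem, so it belongs to P.

*Step 3: proof of (ii).* Feige and Kilian [18] proved that every language in EXP has a refereed game of the following kind. A probabilistic polynomial-time referee exchanges polynomially many private messages with two players, who have perfect recall. If the input word belongs to the language, the first player can win with probability at least $2/3$. Otherwise, the second player can.

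We use the sequence form of this game [22]. The strategies of the players are the vectors $\alpha,\beta\ge0$ with $E_1\alpha=e$ and $E_2\beta=e$. Their entries lie in $[0,1]$. Here $e$ denotes a first unit vector, and the $E_i$ have entries $0,\pm1$. The first player wins with probability $\alpha^TG\beta$. The dimensions of these matrices and the common denominator of $G$ are exponential in a polynomial of the length of the word. Their entries can be computed in polynomial space by enumerating the coin tosses of the referee.

For a fixed $\alpha$, backward induction for the best reply gives a vector $y$ with $E_2^Ty\le G^T\alpha$ and $e^Ty=\min_\beta\alpha^TG\beta$. Its entries are probabilities. Similarly, for a fixed $\beta$ there is $z$ with entries in $[0,1]$, $E_1^Tz\ge G\beta$ and $e^Tz=\max_\alpha\alpha^TG\beta$.

Consider the system

$$E_1\alpha=te,\qquad E_2^Ty\le G^T\alpha,\qquad e^Ty\ge\tfrac23t,\qquad t,\alpha,y\ge0.$$

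Clear the denominators and add slack variables to obtain $Ax=0$ with $x_1=t$. Put $R=9s$. If the word belongs to the language, then (Y) holds.

Otherwise, choose a strategy $\beta$ and a corresponding $z$ with $e^Tz\le1/3$. For any $x\ge0$, with $\epsilon=\|Ax\|_\infty$, we have

$$\tfrac23t-\epsilon\le e^Ty=\beta^TE_2^Ty\le\alpha^TG\beta+s\epsilon\le z^TE_1\alpha+s\epsilon\le\tfrac13t+2s\epsilon.$$

Hence $t\le9s\epsilon$, which is (N).

Since $R=9s$, all data in Step 1 and the number $4/\delta$ are bounded by $n^\gamma$ for a fixed $\gamma$. An NC algorithm can be simulated in polylogarithmic space [23]. We recompute the bits of the contact problem whenever the simulation needs them. The language is then decided in space polynomial in $\log s$, and hence in polynomial space. $\square$

Our second lower bound needs no complexity assumption. Divide the bodies into subdomains of diameter at most $H$, with one processor for each. A processor initially knows all matrices, together with the loads and gaps within distance $H$ of its subdomain. One *iteration* consists of the following operations.

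1. Each processor performs an arbitrary computation.
2. Processors whose subdomains are at distance at most $H$ exchange arbitrary messages.
3. All processors receive the same string of $b\ge1$ bits, which may be any function of the data of the whole problem.

After $k\ge1$ iterations, each processor returns the restriction of $\tilde u\in V_h$ to its subdomain. The method is deterministic.

This model allows exact nonlinear subdomain solvers and generous overlap. The third operation represents the global inner products and the solution of the coarse problem. The coarse problem may be nonlinear and may change from one iteration to the next.

**Theorem 3.** *There are constants $\varepsilon_0,c,C>0$ with the following property. Let $n\ge C$, and consider Case E, or Case M with $\theta\ge Cn^5$. If a method of the above kind achieves $\|\tilde u-u\|\le\varepsilon_0\|u\|$ for all loads, and in Case M for all gaps, then*

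$$k\ge c\min\Big\{\frac1H,\ \frac1{bh}\Big\}.\tag{15}$$

*It suffices to consider nodal loads from a finite set of values that does not depend on $n$.*

**Proof.** Let $m=\lfloor n/c_0\rfloor$ and $r=\lfloor m/8\rfloor$. A greedy choice gives at least $2^{cr}$ binary words of length $r$ with mutual Hamming distances at least $r/4$. Append to each word its complement, and call the resulting set $\Sigma$. For any two different words $\sigma,\sigma'\in\Sigma$, there are at least $r/4$ indices $j$ with $\sigma_j=1$ and $\sigma'_j=0$.

For $\sigma\in\Sigma$, define a board with the following copy cells, where the first coordinate is horizontal:

- a vertical strip $(2,i)$, for $2\le i\le4r$;
- for each $1\le j\le2r$, a wire $(i,2j)$, for $4\le i\le m-1$;
- the connecting cell $(3,2j)$, whenever $\sigma_j=1$.

All other cells are blank. For a large constant $M$, put

$$\ell_\sigma(v)=x_{(2,2)}(v)-M\Big(\pi(v)+\sum_{j:\,\sigma_j=0}x_{(4,2j)}(v)\Big).$$

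The nodal loads take finitely many values. The loads and the gaps (14) depend on $\sigma$ only within distance $Ch$ of the plane $x_1=0$.

Let $u_\sigma$ be the solution, and put $t_\sigma=x_{(2,2)}(u_\sigma)$. The assignment that equals one on the cells connected to the vertical strip, and zero on the others, is exact. Lemma 2(a) and (6) give $\|u_\sigma\|\ge cn^{-1/2}$. Since $\|u_\sigma\|^2=\ell_\sigma(u_\sigma)\le t_\sigma$, we obtain

$$0<\|u_\sigma\|\le Cn^{1/2}t_\sigma,\qquad \pi(u_\sigma)+\sum_{j:\,\sigma_j=0}x_{(4,2j)}(u_\sigma)\le t_\sigma/M.\tag{16}$$

By Lemma 2(b), the defect of $x(u_\sigma)$ is at most $C(M^{-1}+n^{5/2}\theta^{-1/2})t_\sigma$, where the second term is absent in Case E. We choose the constants so that the defect is at most $t_\sigma/8$ and $M\ge16$.

For a cell $c$ of the $j$th wire, let $\Delta_c(v)=[v](P_c)-[v](P_c')$. Then

$$\Delta_c(u_\sigma)\ge\tfrac34t_\sigma\ \text{ if }\sigma_j=1,\qquad\Delta_c(u_\sigma)\le\tfrac14t_\sigma\ \text{ if }\sigma_j=0.$$

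Take $\sigma\ne\sigma'$ with $t_\sigma\ge t_{\sigma'}$. There are at least $cn^2$ cells in the region $x_1>3/4$ for which $\Delta_c(u_\sigma-u_{\sigma'})\ge t_\sigma/2$.

By an inverse estimate, $|\Delta_c(v)|^2$ is at most $Cn$ times the integral of $|\nabla v|^2$ over a neighbourhood of $P_c$ of diameter $Ch$ in the two bodies. These neighbourhoods have bounded overlap. Let $|\cdot|_*$ be the $H^1$ seminorm on the parts of the bodies where $x_1>2/3$. Using (16), we find that

$$|u_\sigma-u_{\sigma'}|_*\ge cn^{1/2}t_\sigma\ge c\max\{\|u_\sigma\|,\|u_{\sigma'}\|\}.$$

By (1), $|v|_*\le C\|v\|$. For small $\varepsilon_0$, different words must therefore lead to different outputs in the region $x_1>2/3$.

The messages between neighbours carry information over a distance at most $2H$ per iteration. If $k<c/H$, the output in this region thus depends on $\sigma$ only through the $kb$ common bits. Hence $2^{kb}\ge|\Sigma|\ge2^{cn}$, which proves (15). $\square$

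Suppose that there are $O(H^{-3})$ subdomains, and that the coarse problem has polylogarithmically many unknowns per subdomain, each with polylogarithmically many digits. Then $b\le H^{-3}|\log h|^{O(1)}$. For $H=h^{1/4}$, estimate (15) becomes

$$k\ge\frac{(H/h)^{1/3}}{(\log(H/h))^{O(1)}}.$$

No such method has an iteration bound that is polylogarithmic in $H/h$ and uniform in the number of subdomains.

## 6. A scalable algorithm and the choice of the nonmortar side

We now show that Theorem 2 reflects the discretization of the constraint, since closely related discretizations are solvable in NC. The ingredients are familiar: projection in the metric of a preconditioner [4], piecewise constant multilevel norms for $H^{-1/2}$ [24], and dynamic programming with piecewise linear functions on a tree, as in [25].

Consider (4) under one of the following assumptions:

- (S1) the nonmortar side belongs to a body with $\rho_i=1$, that is, to the softer body or to either of two equal bodies;
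- (S2) the nonmortar side has the coarse grid, and (5) holds.

Let $K$ be the stiffness matrix, $f$ the load vector, and $F=BK^{-1}B^T$. The matrix $B$ has full row rank, and

$$\lambda^TF\lambda=\sup_{v\in V_h}\frac{(\lambda^TBv)^2}{\|v\|^2}.\tag{17}$$

Let $\bar h$ be the nonmortar mesh size, and put $L=\lceil\log_2(1/\bar h)\rceil+1$. For $0\le l\le L$, partition $\Gamma$ into dyadic squares of side $2^{-l}$, assigning boundary points so that the partitions are nested. A square of level $L$ contains at most one nonmortar node. Write $\lambda(Q)$ for the sum of the $\lambda_k$ over the nodes in $Q$. We define a positive definite matrix $T$ by

$$\lambda^TT\lambda=\sum_{l=0}^LT_l(\lambda),\qquad T_l(\lambda)=2^l\sum_{Q\text{ of level }l}\lambda(Q)^2.$$

**Lemma 3.** *Under (S1) or (S2), there are constants $c_1,C_1>0$, independent of $n$, $\rho_1$ and $\rho_2$, such that*

$$c_1L^{-2}\,T\le F\le C_1T.$$

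For a vector $w$, let $u(w)$ minimize $J$ subject to the linear constraint $Bv+g=w$. The multiplier of this problem is $\lambda(w)=F^{-1}(w-w_*)$, where $w_*=BK^{-1}f+g$.

**Algorithm 1.** Set $w^0=g$. For $k=0,1,\dots$:

1. Solve the linear problem for $u^k=u(w^k)$ and $\lambda^k=\lambda(w^k)$.
2. Let $w^{k+1}$ be the projection of $w^k-c_1L^{-2}T\lambda^k$ onto the nonnegative orthant, in the norm defined by $T^{-1}$.

**Theorem 4.** *Under (S1) or (S2), for all loads and all $g\ge0$,*

$$\|u^k-u\|\le CL\,(1-cL^{-2})^k\,\|u\|.\tag{18}$$

*Each projection requires $O(n^2L)$ arithmetic operations. For every fixed $\gamma$, an approximation with relative error at most $\frac12n^{-\gamma}$ can be computed in NC. The same statements hold for (3) if $p=1$ and $\rho_1=\rho_2$.*

**Proof.** Up to a constant, $J(u(w))=\frac12\|w-w_*\|^2_{F^{-1}}$. The minimizer over $w\ge0$ is $\bar w=Bu+g$, and it is a fixed point of the iteration.

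By Lemma 3, the eigenvalues of $c_1L^{-2}TF^{-1}$ lie in $[cL^{-2},1]$. Since the projection is nonexpansive, each step reduces $\|w^k-\bar w\|_{T^{-1}}$ by the factor $1-cL^{-2}$. Furthermore,

$$\|u^k-u\|=\|w^k-\bar w\|_{F^{-1}},\qquad\|w^0-\bar w\|_{F^{-1}}=\|Bu\|_{F^{-1}}\le\|u\|.$$

A second application of Lemma 3 gives (18).

The projection of a vector $z$ is $w=z+T\mu$, where $w\ge0$, $\mu\ge0$ and $w^T\mu=0$. For a square $Q$, consider the same complementarity problem on the nodes in $Q$. Keep only the terms of $T$ that belong to $Q$ and its descendants, and add a parameter $t$ to all entries of $z$. Let $m_Q(t)$ be the resulting value of $\mu(Q)$.

For a square of level $L$ containing the node $k$, we have $m_Q(t)=2^{-L}(-z_k-t)_+$. For a square of level $l<L$, the children see the parameter $t+2^lm_Q(t)$. If $M_Q$ is the sum of the functions of the children, then

$$m_Q\big(t'-2^lM_Q(t')\big)=M_Q(t')\qquad\text{for all }t'.$$

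By induction, $m_Q$ is nonincreasing and piecewise linear, and the change of variable in this formula is strictly increasing. There is one breakpoint for each node $k$, and $\mu_k>0$ exactly when $t$ is below it.

The functions of one level are obtained by merging the sorted breakpoints of the children. This takes $O(n^2)$ operations per level. Starting with $t=0$ at the root, a downward pass then gives $\mu$.

For the NC statement, we pass only the order of the breakpoints from one level to the next. Given this order, the breakpoint of a node $k$ is determined by a linear system: $w=0$ at $k$ and at the preceding nodes, and $\mu=0$ at $k$ and at the following nodes. Here the nodes are ordered by decreasing breakpoints. The system is nonsingular, since for a fixed set of active nodes the above changes of variable are affine with positive slopes.

The breakpoints can thus be recomputed from $T$ and $z$ at each level, so their length does not grow. Each of the $L$ levels needs only sorting and linear algebra. Once the active set is known, a step of Algorithm 1 is an affine map with rational coefficients of polynomial length. By (18), $O(L^3)$ steps suffice.

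Finally, for $p=1$ and $\rho_1=\rho_2$, problem (3) is an instance of (4) that satisfies (S1). $\square$

**Proof of Lemma 3.** *Upper bound.* Let $z$ be the third displacement component in one of the bodies, and put $z_k=\int\psi_kz/\int\varphi_k$. For a square $Q$ of level $l$, let $z_Q$ be the mean of $z$ over the box of points above or below $Q$ whose distance from $\Gamma$ lies between $2^{-l-1}$ and $2^{-l}$. These boxes are disjoint.

Write $Q'$ for the parent of $Q$, and $Q_k$ for the square of level $L$ that contains the node $k$. Then

$$|z_\Gamma|^2+\sum_{l=1}^L2^{-l}\sum_{Q\text{ of level }l}|z_Q-z_{Q'}|^2+2^{-L}\sum_k|z_k-z_{Q_k}|^2\le C|z|^2_{H^1}.$$

The first term is bounded by Friedrichs' inequality. The second is bounded by Poincaré's inequality on the union of the boxes of $Q$ and $Q'$. The third is bounded by the scaled trace inequality on patches of diameter $Ch$, since $\int\psi_k=\int\varphi_k$.

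Telescoping gives

$$\sum_k\lambda_kz_k=\lambda(\Gamma)z_\Gamma+\sum_{Q\ne\Gamma}\lambda(Q)(z_Q-z_{Q'})+\sum_k\lambda_k(z_k-z_{Q_k}).$$

The Cauchy–Schwarz inequality, (1) and (17) now yield $F\le C_1T$.

*Lower bound.* Let $Q$ have side $d=2^{-l}$. We extend the indicator of its nodes to a finite element function $\phi_Q$ in the nonmortar body. At a node in the $j$th layer from $\Gamma$, take the average of the indicator over the nearest $(2j+1)\times(2j+1)$ lattice points of the plane of $\Gamma$, and multiply it by $(1-j\bar h/d)_+$.

The averages at neighbouring nodes differ by at most $C/(j+1)$. For $j\le Cd/\bar h$, they differ at no more than $C(j+1)d/\bar h$ nodes of the $j$th layer. The cutoff contributes at most $Cd$ to the energy. Therefore

$$|\phi_Q|^2_{H^1}\le Cd\sum_{j\le Cd/\bar h}\frac1{j+1}\le CLd.$$

For a fixed $l$, the supports of these functions have bounded overlap. Hence $z=2^l\sum_Q\lambda(Q)\phi_Q$ satisfies

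$$\sum_k\lambda_kz_k=T_l(\lambda),\qquad|z|^2_{H^1}\le CL\,T_l(\lambda).\tag{19}$$

Under (S1), we use $z$ as the third displacement component in (17) and obtain $T_l(\lambda)\le CL\,\lambda^TF\lambda$. Summing over $l$ gives the lower bound.

It remains to consider (S2) with $\rho_2=1$. Reflect $z$ into $\Omega^2$. If $p=1$, the reflected function belongs to the fine grid, and the same argument applies.

If $q\ge4p$, take its interpolant on the fine grid. Each coarse face on $\Gamma$ contains the surface supports of four fine nodal functions whose nodes form a rectangle. The moments of such a function against bilinear polynomials are a fixed multiple of evaluation at its node. A combination of the four can therefore be added so that all bilinear moments on this face agree with those of $z$.

This construction is local, preserves constants, and involves only finitely many configurations. It thus increases the $H^1$ seminorm by at most a constant factor. It also preserves the numbers $z_k$, because each $\psi_k$ is bilinear on every coarse face. So (19) holds for a fine grid function in $\Omega^2$, and the lower bound follows as before. $\square$

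## 7. Comparison of the discretizations

Table 1 collects Theorems 2 and 4 for the task of computing the displacement with relative error $1/2$.

**Table 1.** Parallel complexity of the discrete contact problem.

| Condition | Assumptions | Complexity |
|---|---|---|
| Pointwise | Nested grids, equal materials | NC |
| Pointwise | Non-nested grids, equal materials | P-hard |
| Mortar, nonmortar side on the softer body | Any $p,q$, any stiffnesses | NC |
| Mortar, nonmortar side on the coarse grid | (5), any stiffnesses | NC |
| Mortar, nonmortar side on the fine grid | (5), unrestricted stiffness of the fine body and gap | P-hard |

The common advice is to choose the finer and softer body as the nonmortar side. When these two criteria conflict and (5) holds, only the criterion of softness gives scalability uniformly in the materials, unless P = NC. This agrees with the preference for coarse nonmortar sides in the experiments of [1], although the mechanism found here requires a two-dimensional interface. On a one-dimensional interface the relations (7) are absent, and the pointwise constraints are linearly independent.

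The lower bounds do not rule out fast convergence for smooth data. Nor do they apply to penetration-free methods that replace $\mathcal K_h$ by a smaller cone. For mortar conditions with the nonmortar side on a much stiffer body, the non-integer mesh ratios between one and four remain open.
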